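\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\begin{document}
\title{One Elementary Proof of the Delay Bounds for G$\mid$G$\mid$1 and GI$\mid$GI$\mid$1 Fork-Join Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fidler and Jiang proved exponential bounds on the waiting and sojourn times of first-in first-out fork-join systems whose arrival and service processes are $(\sigma,\rho)$-constrained and independent of each other. Their theorem has a general case and a sharper case for independent and identically distributed (iid) increments. The established proofs treat the two separately, the first by summing Chernoff bounds and the second by a martingale inequality or by Kingman's induction. We obtain the whole theorem, with the same constants and parameter ranges, from one weighted sum of Chernoff bounds. In general each weight is at most one, and in the iid case their total is at most one. Given the max-plus formula for departure times, the proof needs only finite sums and the product rule for expectations of independent variables. Its ingredients are classical. The simplification is that the second argument reduces to cancelling a factor in a fraction.
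\end{abstract}

\section{Introduction}
\label{sec:introduction}
A fork-join system hands the $k$ tasks of each job to $k$ servers and releases the job when the slowest task is done. It describes, e.g., a stage of a parallel computation. Since all queues are fed by the same arrivals, their delays are dependent, and much of the analysis relies on bounds~\cite{baccelli,rizk,fj}.

For a single queue, there are two standard routes to an exponential delay bound. The stochastic network calculus adds up one Chernoff bound for each possible start of the busy period~\cite{chang,fidler}. This allows dependent increments, but the pre-factor diverges as the decay rate approaches its critical value. For independent and identically distributed (iid) increments, Kingman's bound has pre-factor one, including at the critical rate. Kingman proved it by a martingale inequality~\cite{kingman64} and later by induction over Lindley's recursion~\cite{kingman70}; see~\cite{ciucumehri} for a recent account. It also follows from an exponential change of measure~\cite{asmussen,ultrasharp}. Rizk, Poloczek, and Ciucu~\cite{rizk} applied the martingale method to fork-join systems.

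Our subject is the main theorem of Fidler and Jiang~\cite[Th.~1]{fj}, which gives both kinds of bound for $k$ heterogeneous servers, see also~\cite{fwj}. Its proof takes the first route for G$\mid$G$\mid$1 servers and starts anew with Doob's inequality~\cite{doob} for GI$\mid$GI$\mid$1 servers. The simplest proof that we can assemble from the literature substitutes Kingman's induction for the second half. Closely related is also the work of Zhou, Sakhanenko, and Guo~\cite[Lem.~1, Rem.~5]{zhou} on ruin probabilities. They deduce from the martingale inequality that, for independent increments, the sum of the Chernoff bounds may be replaced by the largest one.

We show that a single estimate proves both halves. It uses two classical devices. Splitting an event according to the first passage goes back to Kolmogorov~\cite{kolmogorov} and also underlies Doob's inequality. The resulting weights are first passage probabilities under exponential tilting~\cite{asmussen}. Our contribution is to introduce these weights before making any assumption on the dependence between jobs, so that both cases are read off the same line. No result from the cited works is used in the proof. The gain concerns the complete theorem. For the iid case taken alone, Kingman's induction is about as short, and we claim no improvement on it.

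Sec.~\ref{sec:forkjoin} sets up the model, states the theorem, and compares the proofs. Sec.~\ref{sec:advanced} gives two consequences, and Sec.~\ref{sec:conclusions} concludes. The appendix contains the proofs.

\section{Basic Fork-Join Systems}
\label{sec:forkjoin}
This section restates the model and the theorem of~\cite{fj} in the notation used there.

\subsection{System Model}
Job $n \ge 1$ arrives at time $A(n)$, and its task at server $i \in [1,k]$ takes time $S_i(n)$. For $\nu \le n$, write
\begin{equation*}
A(\nu,n) = A(n)-A(\nu), \qquad S_i(\nu,n) = \sum_{j=\nu}^{n} S_i(j).
\end{equation*}
Empty sums are zero. Throughout, each service process is independent of the arrival process. The service processes of different servers may depend on each other arbitrarily.

The servers start empty and are work-conserving and first-in first-out. Hence the tasks at server $i$ depart at $D_i(1) = A(1)+S_i(1)$ and $D_i(n) = \max\{A(n),D_i(n-1)\}+S_i(n)$. Expanding this recursion gives the max-plus formula
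\begin{equation}
D_i(n) = \max_{\nu \in [1,n]} \{A(\nu)+S_i(\nu,n)\}.
\label{eq:departures}
\end{equation}
Job $n$ departs at $D(n) = \max_i D_i(n)$, and its sojourn time is $T(n) = D(n)-A(n)$. Its waiting time lasts until all of its tasks have entered service, i.e., $W(1)=0$ and $W(n) = \max\{D(n-1)-A(n),0\}$ for $n \ge 2$.

\subsection{Delay Bounds for G$\mid$G$\mid$1 and GI$\mid$GI$\mid$1 Servers}
The processes are described by bounds on their moment generating functions~\cite{chang,fj}.

\begin{definition}
\label{def:sigmarho}
Arrivals and service are $(\sigma,\rho)$-constrained at $\theta>0$ if there are real parameters such that, for $n \ge \nu \ge 1$,
\begin{align*}
\E\bigl[e^{-\theta A(\nu,n)}\bigr] &\le e^{-\theta(\rho_A(-\theta)(n-\nu)-\sigma_A(-\theta))},\\
\E\bigl[e^{\theta S(\nu,n)}\bigr] &\le e^{\theta(\rho_S(\theta)(n-\nu+1)+\sigma_S(\theta))}.
\end{align*}
\end{definition}

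A server is GI$\mid$GI$\mid$1 if its inter-arrival times are iid and its service times are iid. Each left-hand side is then a power of a single expectation. Taking roots and letting $n \to \infty$ shows that Def.~\ref{def:sigmarho} holds with $\sigma_A=\sigma_S=0$ and the same $\rho_A,\rho_S$. We therefore set $\sigma_A=\sigma_S=0$ in this case, as in~\cite{fj}.

\begin{theorem}[Fidler and Jiang~\cite{fj}]
\label{th:main}
In the system above, let the arrivals and the service of each server $i \in [1,k]$ satisfy Def.~\ref{def:sigmarho} at $\theta_i>0$. Then, for all $n \ge 1$ and $\tau \ge 0$,
\begin{align}
\Prob[W(n)>\tau] &\le \sum_{i=1}^k \alpha_i e^{-\theta_i\tau},
\label{eq:waiting}\\
\Prob[T(n)>\tau] &\le \sum_{i=1}^k \alpha_i e^{\theta_i\rho_{S_i}(\theta_i)} e^{-\theta_i\tau}
\label{eq:sojourn}
\end{align}
hold in each of the following cases:
\begin{enumerate}
\item G$\mid$G$\mid$1 servers, with $\rho_{S_i}(\theta_i)<\rho_A(-\theta_i)$ for all $i$ and
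\begin{equation*}
\alpha_i = \frac{e^{\theta_i(\sigma_A(-\theta_i)+\sigma_{S_i}(\theta_i))}}{1-e^{-\theta_i(\rho_A(-\theta_i)-\rho_{S_i}(\theta_i))}};
\end{equation*}
\item GI$\mid$GI$\mid$1 servers, with $\rho_{S_i}(\theta_i)\le\rho_A(-\theta_i)$ for all $i$ and $\alpha_i=1$.
\end{enumerate}
\end{theorem}

Requiring $\tau \ge 0$ loses nothing of interest. The proof of~\eqref{eq:sojourn} is valid for every real $\tau$, and for $\tau<0$ the bound~\eqref{eq:waiting} is trivial under the usual convention $\sigma_A,\sigma_{S_i} \ge 0$. The increments may have either sign, so the Gaussian examples of~\cite{fj} are covered.

The proof, given in the appendix, bounds the probability that a given server is late by
\begin{equation*}
c \sum_{\nu} w_\nu\, q^{n-\nu}.
\end{equation*}
Here $c\,q^{n-\nu}$ is the Chernoff bound for the $\nu$th term of~\eqref{eq:departures}, and both $w_\nu$ and $q^{n-\nu}$ lie in $[0,1]$. For G$\mid$G$\mid$1 servers we discard the weights and sum the powers of $q$. For GI$\mid$GI$\mid$1 servers we discard the powers of $q$ and sum the weights.

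\paragraph*{M$\mid$M$\mid$1 Servers}
Consider the sojourn time at a server with arrival rate $\lambda$ and service rate $\mu>\lambda$. At the critical rate $\theta=\mu-\lambda$ we have $q=1$, and all $n$ Chernoff bounds equal $c=(\mu/\lambda)e^{-(\mu-\lambda)\tau}$. Their plain sum $nc$ is useless for large $n$, whereas their weighted sum is at most $c$.

\subsection{Comparison of Proofs}
The earlier proofs and ours share the formula~\eqref{eq:departures}, the product rule $\E[UV]=\E[U]\E[V]$ for independent $U,V \ge 0$, a geometric sum, and the union bound over the servers. They differ in what they add for the iid case.

The proof in~\cite{fj} constructs a process in reversed time, verifies by conditional expectations that it is a supermartingale, and invokes a maximal inequality. Kingman's induction avoids that inequality. It requires a second description of the queue, Lindley's recursion, and propagates a bound on the entire tail from job to job by convolution. One more convolution yields the sojourn time. Neither argument contributes to the G$\mid$G$\mid$1 case.

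Our proof keeps an indicator in the G$\mid$G$\mid$1 computation and then applies the product rule to the numerator and the denominator of one fraction. It needs no conditioning, maximal inequality, or induction over distributions. Waiting and sojourn times differ only in the value of an index.

\section{Envelopes and Dependent Increments}
\label{sec:advanced}
We record two consequences. Neither is needed for Th.~\ref{th:main}.

\subsection{Sample Path Envelopes}
The analysis of $(k,l)$ systems and multi-stage networks in~\cite{fj} uses envelopes of iid processes~\cite[Cor.~1]{fj}, for which a further martingale argument is given there. They are instances of case~2) with $k=1$. Constant service times $\rho_A=\rho_A(-\theta)$ turn~\eqref{eq:waiting} into
\begin{equation*}
\Prob\Bigl[\max_{\nu\in[1,n]}\{\rho_A(n-\nu)-A(\nu,n)\}>\tau\Bigr] \le e^{-\theta\tau}
\end{equation*}
for $\tau \ge 0$. Constant inter-arrival times $\rho_S=\rho_S(\theta)$ turn~\eqref{eq:sojourn}, at the threshold $\tau+\rho_S$, into
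\begin{equation*}
\Prob\Bigl[\max_{\nu\in[1,n]}\{S(\nu,n)-\rho_S(n-\nu+1)\}>\tau\Bigr] \le e^{-\theta\tau}.
\end{equation*}
Thus both martingale arguments of~\cite{fj} can be dropped.

\subsection{Weakly Dependent Increments}
For each weight, the proof uses independence across just one cut, between the jobs before $\nu$ and the rest. It therefore tolerates a constant factor of dependence, which an induction would pay at every step. The following condition is of $\psi$-mixing type; see~\cite{cossette} for such conditions in ruin theory.

\begin{corollary}
\label{cor:dependent}
Let each server $i$ satisfy Def.~\ref{def:sigmarho} at $\theta_i>0$ with $\rho_{S_i}(\theta_i)\le\rho_A(-\theta_i)$, and put $Y_i(j)=(S_i(j),A(j,j+1))$. Suppose there are constants $0<a_i\le b_i<\infty$ such that
\begin{equation}
a_i\Prob[F]\Prob[G] \le \Prob[F\cap G] \le b_i\Prob[F]\Prob[G]
\label{eq:mixing}
\end{equation}
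for all $\nu \ge 2$, all events $F$ determined by $(Y_i(j))_{j<\nu}$, and all events $G$ determined by $(Y_i(j))_{j\ge\nu}$. Then~\eqref{eq:waiting} and~\eqref{eq:sojourn} hold for $n \ge 1$ and $\tau \ge 0$ with
\begin{equation*}
\alpha_i = \frac{b_i}{a_i}\, e^{\theta_i(\sigma_A(-\theta_i)+\sigma_{S_i}(\theta_i))}.
\end{equation*}
\end{corollary}

For independent but not identically distributed increments we have $a_i=b_i=1$. That special case also follows from~\cite[Lem.~1]{zhou}.

\section{Conclusions}
\label{sec:conclusions}
We derived all four bounds in the theorem of Fidler and Jiang, for waiting and sojourn times at G$\mid$G$\mid$1 and GI$\mid$GI$\mid$1 servers, from one weighted sum. The two pre-factors correspond to the two ways of discarding a factor in that sum. Independence between jobs serves only to show that the weights total at most one.

\section{Appendix}
\begin{proof}[Proof of Th.~\ref{th:main}]
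Put $m=n$ for the sojourn time and $m=n-1$ for the waiting time. Since $W(1)=0$, we may assume $m \ge 1$. The delay exceeds $\tau$ exactly if $D_i(m)-A(n)>\tau$ for some $i$. It therefore suffices to bound $p=\Prob[D_i(m)-A(n)>\tau]$ by the $i$th summand of the claimed bound. Fix $i$, and omit this index and the arguments $\pm\theta$.

For $\nu\in[1,m]$ let
\begin{equation*}
Z_\nu = e^{\theta(S(\nu,m)-A(\nu,n)-\tau)}.
\end{equation*}
As arrivals and service are independent, Def.~\ref{def:sigmarho} gives $0<\E[Z_\nu]\le c\,q^{n-\nu}$, where
\begin{equation*}
c = e^{\theta(\sigma_A+\sigma_S+(m-n+1)\rho_S-\tau)}, \qquad q = e^{-\theta(\rho_A-\rho_S)}.
\end{equation*}
By~\eqref{eq:departures}, $p$ is the probability that some $Z_\nu$ exceeds one. Let $I_\nu$ be the indicator that $\nu$ is the largest such index, and put $w_\nu=\E[I_\nu Z_\nu]/\E[Z_\nu]$. Since $I_\nu \le I_\nu Z_\nu$,
\begin{equation}
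p = \sum_{\nu=1}^m \E[I_\nu] \le \sum_{\nu=1}^m \E[I_\nu Z_\nu] \le c\sum_{\nu=1}^m w_\nu\, q^{n-\nu}.
\label{eq:key}
\end{equation}

\paragraph*{G$\mid$G$\mid$1 servers}
Here $q<1$. Since $w_\nu\le1$, \eqref{eq:key} gives $p\le c/(1-q)$, which is the required summand.

\paragraph*{GI$\mid$GI$\mid$1 servers}
Here $q\le1$ and $\sigma_A=\sigma_S=0$. The ratio $R_\nu=Z_1/Z_\nu=e^{\theta(S(1,\nu-1)-A(1,\nu))}$ involves only the increments $S(j)$ and $A(j,j+1)$ with $j<\nu$. The pair $(I_\nu,Z_\nu)$ is a function of $Z_\nu,\dots,Z_m$ and involves only those with $j\ge\nu$. The two are thus independent, so
\begin{equation*}
w_\nu = \frac{\E[I_\nu Z_\nu]\,\E[R_\nu]}{\E[Z_\nu]\,\E[R_\nu]} = \frac{\E[I_\nu Z_1]}{\E[Z_1]}.
\end{equation*}
At most one $I_\nu$ is non-zero, hence $\sum_\nu w_\nu\le1$. Now~\eqref{eq:key} gives $p\le c$, which is the required summand.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:dependent}]
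Inequality~\eqref{eq:key} holds as before and $q\le1$, so it suffices to show $\sum_\nu w_\nu\le b/a$. Let $U\ge0$ be a function of $(Y(j))_{j<\nu}$ and $V\ge0$ a function of $(Y(j))_{j\ge\nu}$. Integrating~\eqref{eq:mixing} with $F=\{U>u\}$ and $G=\{V>v\}$ over $u,v>0$ gives
\begin{equation*}
a\,\E[U]\E[V] \le \E[UV] \le b\,\E[U]\E[V].
\end{equation*}
Take $U=R_\nu$. The choice $V=Z_\nu$ shows that $\E[R_\nu]$ is finite and that $\E[Z_1]\le b\,\E[R_\nu]\E[Z_\nu]$. The choice $V=I_\nu Z_\nu$ shows that $\E[I_\nu Z_1]\ge a\,\E[R_\nu]\E[I_\nu Z_\nu]$. Dividing yields
\begin{equation*}
w_\nu \le \frac{b}{a}\,\frac{\E[I_\nu Z_1]}{\E[Z_1]}
\end{equation*}
for $\nu\ge2$. For $\nu=1$ this holds because $b\ge a$. Summing over $\nu$ and using $\sum_\nu I_\nu\le1$ completes the proof.
\end{proof}

\end{document}
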